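\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Correlated Sources on a Multiple Access Channel with Side Information: Sufficient Conditions with an Approximate Converse in the Lossless Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give new sufficient conditions for sending correlated sources with prescribed distortions over a multiple access channel (MAC) with side information. For finite auxiliary variables they contain the conditions of Rajesh, Sharma and Varshneya and those of hybrid coding. In the new part of the code, each channel symbol is computed from $k$ source letters at random positions.

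The conditions come with an approximate converse. Consider lossless transmission of two finite sources, with finite decoder side information, over a finite MAC on which both users affect the output. Let $b^*$ and $b_s$ be the least numbers of channel uses per source letter for arbitrary codes and for separation. For a value of $k$ that can be computed in advance, the conditions hold with $b^*(1+\epsilon+\log(b_s/b^*))$ channel uses per letter. Hence they beat separation whenever any code does. They also determine $b^*$ within a factor $O(\log\log N)$ for input alphabets of size $N$, whereas single-letter hybrid coding can miss it by a factor of order $\log N$. For finite sources on the Gaussian MAC we find exactly when the sum-rate bound of separation can be exceeded.
\end{abstract}

\section{Introduction and Survey}

Two encoders observe correlated sources and share a MAC to a decoder that has side information. This is a standard model for sensors reporting to a fusion center. Correlation lowers the amount of information to be sent, and it also lets the encoders correlate their channel inputs. Because of the second effect, separate source and channel coding can be far from optimal. We ask how close to the optimum one can get with a condition that can be checked by a finite computation.

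Cover, El Gamal and Salehi \cite{ces} gave single-letter sufficient conditions for lossless transmission, and Dueck \cite{dueck} showed that they are not necessary. Rajesh, Sharma and Varshneya \cite[Theorem~1]{rsv} extended them to lossy transmission with side information. That theorem is our starting point. The hybrid coding of Minero, Lim and Kim \cite{mlk} lets the channel input depend on the unquantized source and lets the estimate depend on the channel output. It was extended to decoder side information in \cite{ggy} and to sources with a common part in \cite{ylc}.

Padakandla \cite{pad1,pad2} developed Dueck's idea into lossless conditions that improve on \cite{ces} for sources with a nearly common part. Algebraic codes give further gains for three users \cite{hsp}.

Necessary conditions appear in \cite{ku,lt,lw,ylc}. Separation is optimal for lossless transmission when the sources are independent given the decoder's side information \cite{gegp}. The lossless conditions of \cite{ces} become exact when applied to longer and longer blocks, but this gives no bound on the block length needed. To our knowledge, no computable condition has been shown to improve on separation whenever improvement is possible, or to have a worst-case loss of smaller order than that of separation.

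We prove the following.
\begin{itemize}
\item Theorem~\ref{t1} adds two nonnegative terms to the right side of each hybrid coding inequality. They account for channel uses that read randomly placed source letters.
\item Theorem~\ref{t2} is the main result. For lossless transmission of two finite sources with decoder side information, over any finite MAC on which both users affect the output, Theorem~\ref{t1} is necessary up to the factor $1+\epsilon+\log(b_s/b^*)$ in bandwidth. The number of letters read is bounded in advance.
\item Theorem~\ref{t4} decides, for finite sources on the Gaussian MAC, when joint coding exceeds the sum rate of separation. Theorem~\ref{t1} attains this threshold and single-letter hybrid coding does not.
\end{itemize}
We do not determine $b^*$ exactly, and we prove no converse for positive distortion. We also do not claim that Theorem~\ref{t1} contains the conditions of \cite{pad1,pad2}.

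Several tools are borrowed. Code symbols that read a few random letters are those of LT and low-density generator matrix codes \cite{luby,zg}. The logarithm arises as in the analysis of greedy covering \cite{wolsey}. We use the binning method of \cite{yag} and the pinning argument of \cite{mont,rt}. The first step of our converse, which tests a code against an auxiliary observation of the source, is essentially the multi-letter outer bound of \cite{ylc}; see also \cite{lw}. The bound on $k$ was suggested by dimension reduction for non-interactive simulation \cite{gks,dmn,gkr}, although we use no result from those papers.

Section~\ref{s2} states the theorems and gives an example. Section~\ref{s3} recovers earlier conditions, Section~\ref{s4} treats the Gaussian MAC, and Section~\ref{s5} concludes. The proofs are in the appendices. Logarithms are natural.

\section{Sending Correlated Sources over a MAC}\label{s2}

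The vectors $(U_1,U_2,Z_1,Z_2,Z)$ are iid in time. Encoder $j$ sees $S_j=(U_j,Z_j)$. The decoder sees $Z$ and the output of a memoryless channel $p(y|x_1,x_2)$. Let $S_0$, possibly constant, be a function of $S_1$ that is also a function of $S_2$. We take $Z$ finite; a general $Z$ is first quantized by the decoder. The other source and channel alphabets are standard Borel. There are distortion measures $d_j\ge0$ and, optionally, input costs $c_j\ge0$ with budgets $P_j$.

\emph{Definition}: The pair $(D_1,D_2)$ is \emph{achievable at ratio $b$} if, for each $\epsilon>0$ and all large $n$, some code sends $n$ source letters in at most $bn$ channel uses, with expected average distortions at most $D_j+\epsilon$ and expected total costs at most $n(bP_j+\epsilon)$. \emph{Lossless} means zero Hamming distortion. The model of \cite{rsv} is the case $b=1$.

The code has two stages.

\emph{First stage.} Choose a finite-valued $W=(W_0,W_1,W_2)$ whose law given $(S_1,S_2,Z)$ is
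\begin{equation}\label{fac}
p(w_0|s_0)\,p(w_1|s_1,w_0)\,p(w_2|s_2,w_0).
\end{equation}
Choose inputs $X_j^0=x_j^0(S_j,W_0,W_j)$ and a number $0\le\alpha\le\min(1,b)$. According to an independent coin, $Y_0$ is the channel output for these inputs with probability $\alpha$, and an erasure otherwise.

\emph{Second stage.} This stage has $\tau=b-\alpha$ channel uses per letter. Choose an integer $k\ge1$, a finite time-sharing variable $Q$, and finitely supported laws $p(x_j|w_0^k,w_j^k,q)$, $j=1,2$. We call this choice a \emph{kernel}. It is fed with $k$ iid copies $W^k$ of $W$ and an independent $Q$. The inputs $X_1,X_2$ are drawn independently given $(W^k,Q)$, and $Y$ is the resulting output of one channel use.

Let $\cA=\{\{1\},\{2\},\{1,2\},\{0,1,2\}\}$. For $A\in\cA$ put $A^c=\{0,1,2\}\setminus A$ and $W_A=(W_j)_{j\in A}$. Likewise $X_A$ and $X_{A^c}$ are the inputs of the users in $A$ and outside $A$.

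An \emph{$A$-test} is a finite-valued $V$, jointly distributed with $(W,Z)$, of which $(W_{A^c},Z)$ is a function. Given a test, take $(W^k,V^k)$ iid, with $V^k$ independent of $(Q,X_1,X_2,Y)$ given $W^k$. Define
\begin{align}
C_A&=I(X_A;Y|X_{A^c},W^k,Q),\qquad h_A=H(W_A|W_{A^c},Y_0,Z),\nonumber\\
\Psi_A(h)&=\inf\big\{I(W^k;Y|X_{A^c},V^k,Q):\ V\text{ an $A$-test},\ H(W|V)\ge h\big\},\label{psi}\\
\Gamma_A&=\sup\Big\{\gamma\in[0,h_A]:\ \int_{h_A-\gamma}^{h_A}\frac{dh}{\Psi_A(h)}\le\tau\Big\},\nonumber
\end{align}
with $1/0=\infty$. The function $\Psi_A$ is bounded and nondecreasing. It is the least information that a new channel use gives about $W^k$ while $h$ nats per letter remain unknown. The term $\Gamma_A$ is the information accumulated at this speed in time $\tau$.

\begin{theorem}\label{t1}
The pair $(D_1,D_2)$ is achievable at ratio $b$ if the two stages can be chosen so that the following hold.

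(1) There are functions $f_j$ with $E[d_j(U_j,f_j(W,Y_0,Z))]\le D_j$, and $\alpha E[c_j(X_j^0)]+\tau E[c_j(X_j)]\le bP_j$, for $j=1,2$. Here $d_j(U_j,f_j(\cdot))$ and $c_j(x_j^0(S_j,\cdot))$ are bounded by integrable functions of $S_j$.

(2) For every $A\in\cA$,
\begin{equation}\label{main}
I(S_1,S_2;W_A|W_{A^c},Z)<I(W_A;Y_0|W_{A^c},Z)+\tau C_A+\Gamma_A .
\end{equation}
\end{theorem}
\emph{Proof}: See Appendix~\ref{aA}.\done

Now consider lossless transmission of $U=(U_1,U_2)$ with $S_j=U_j$. Take $W_0$ constant, $W_j=U_j$ and $\alpha=0$. Then \eqref{main} becomes
\begin{equation}\label{lossless}
H_A:=H(U_A|U_{A^c},Z)<b\,C_A+\Gamma_A,\qquad A=\{1\},\{2\},\{1,2\}.
\end{equation}
Let $b_k$ be the infimum of the ratios at which some kernel on $k$ letters satisfies \eqref{lossless}. Let $b^*$ be the infimum of all achievable ratios. Let $b_s$ be the ratio for separation, that is, the least $b$ such that $H_A\le bI(X_A;Y|X_{A^c},Q)$ for all three sets $A$ and some $p(q)p(x_1|q)p(x_2|q)$. Write $\cU=\cU_1\times\cU_2$ and $\cX=\cX_1\times\cX_2$.

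\begin{theorem}\label{t2}
Let all alphabets be finite, with $S_j=U_j$, $H(U|Z)>0$ and no input costs. Suppose that each user can change the law of $Y$ for some input of the other. For every $\epsilon\in(0,1/2)$ there is a $k$, computable from $\epsilon$, the source and the channel, such that
\begin{equation}\label{approx}
b^*\le b_k\le b^*\Big(1+\epsilon+\log\frac{b_s}{b^*}\Big).
\end{equation}
For a fixed source and channel, $\log k=O(\epsilon^{-1}\log\epsilon^{-1})$. Moreover $b_s/b^*\le33+16\log|\cX|$, so the factor in \eqref{approx} is $O(\log\log|\cX|)$.
\end{theorem}
\emph{Proof}: See Appendix~\ref{aB}.\done

Since $1+\log x<x$ for $x>1$, under these assumptions \emph{Theorem~\ref{t1} improves on separation if and only if some code does}.

For rational source and channel probabilities the bound is also effective. Once $k$ is fixed, the input laws of a kernel and the posterior laws of a test range over compact simplices, on which the entropies and informations in \eqref{psi} are uniformly continuous. Round the input laws to a fine grid, and spread each posterior onto nearby grid points while keeping its mean. A finite search then gives lower bounds on $\Psi_A$ that lose arbitrarily little in argument and in value. The proof of \eqref{approx} uses only a linear lower bound on $\Psi_A$ and tolerates this loss. So a finite search returns an achievable ratio obeying \eqref{approx}. In particular, for any $G>1$, an algorithm distinguishes the case $b_s=b^*$ from the case $b_s\ge Gb^*$.

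\subsection{Extension to more users}

\begin{theorem}\label{t3}
Theorem~\ref{t1} holds for $M$ users, with $\cA$ consisting of $\{0,\dots,M\}$ and the nonempty subsets of $\{1,\dots,M\}$. Under the $M$-user form of the assumptions of Theorem~\ref{t2}, inequality \eqref{approx} holds for some $k$.
\end{theorem}
\emph{Proof}: Appendix~\ref{aA} does not depend on the number of users. In Appendix~\ref{aB}, inequality \eqref{code} gives \eqref{lin} directly, with $k=n$ and $Q$ a uniform channel index. The deduction of \eqref{approx} from \eqref{lin} is unchanged.\done

The bound on $k$ is proved only for two users.

\subsection{Example}\label{ex}

We first record a consequence of the conditions with $\tau=0$ and $\alpha=1$. Suppose that transmission is lossless, $S_j=U_j$, and the sources have no common part. Then $W_0$ is independent of $(U,Z)$, and \eqref{main} for $A=\{1,2\}$ gives
\begin{align}
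H(U|Z)&=I(U;W_1,W_2|W_0,Z)+I(U;Y_0|W,Z)\nonumber\\
&\le I(U,W_1,W_2;Y_0|W_0,Z)=I(X_1^0,X_2^0;Y_0|W_0,Z).\label{old}
\end{align}

The following example is modelled on Dueck's \cite{dueck}. Let $N$ be large. The sources are uniform bits that differ with probability $p=N^{-1/2}$, and there is no side information. The inputs lie in $\{1,\dots,N\}$. Put $Y'=X_1$ if $X_1=X_2$, and $Y'=0$ otherwise. The channel delivers $Y'$ with probability $\gamma=2/\log N$ and erases it otherwise.

\emph{Hybrid coding needs $b\ge(\log N)/8$.} For independent inputs with laws $p_1,p_2$,
\[
H(Y')\le\frac1e+\sum_xp_1(x)p_2(x)\log\frac1{p_1(x)p_2(x)}\le\frac3e .
\]
Apply \eqref{old} to $b$ parallel channel uses per letter. Some use is delivered with probability at most $b\gamma$, and the inputs are independent given $(U,W_0)$. Therefore
\[
\log2\le I(U;Y_0|W_0)+I(X_1^0,X_2^0;Y_0|U,W_0)\le b\gamma(\log4+3/e)\le\frac{5b}{\log N}.
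\]

\emph{Theorem~\ref{t1} holds at $b=1$.} Take $k=\lceil\log^3N\rceil$. With probability $1/2$, $Q$ selects a uniformly random map $\{0,1\}^k\to\{1,\dots,N\}$, which both users apply to their letters. With probability $1/4$ for each $j$, user $j$ sends a uniform symbol from $\{1,2\}$ and the other user sends $1$. Then $C_{\{j\}}=(\gamma/4)\log2>H_{\{j\}}$, and $C_{\{1,2\}}=(\gamma/2)\log2>\gamma/4$.

If a test has $H(U|V)\ge\gamma/4$, then $H(U_1|V)\ge\gamma/5$. So $-\log p(U_1^k|V^k)$ has mean at least $0.4\log^2N$ and variance $O(k)$. It exceeds $2\log N$ with probability $1-o(1)$, uniformly in the test. By the leftover hash bound \eqref{hash}, the output of the random map is then nearly uniform given $(V^k,Q)$. The two users disagree with probability at most $kp=o(1)$. Hence, for $h\ge\gamma/4$,
\[
\Psi_{\{1,2\}}(h)\ge\tfrac{\gamma}{2}(1-o(1))\log N=1-o(1).
\]
As $H(U)<0.8$, we get $\Gamma_{\{1,2\}}\ge H(U)-\gamma/4$, and \eqref{lossless} holds.

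\section{Special Cases}\label{s3}

\subsection{Hybrid coding}
Take $b=\alpha=1$, so that $\tau=\Gamma_A=0$. With $Z$ constant, \eqref{main} is the inner bound of \cite{ylc}, which contains \cite{mlk} and the common-part conditions of \cite{ces}. With $W_0$ constant it is \cite[Theorem~1]{ggy}.

\subsection{The theorem of Rajesh, Sharma and Varshneya}
Take $b=\alpha=1$ and $W_0$ constant. Given finite-valued $W_j,X_j$ as in \cite{rsv}, use the pair $(W_j,X_j)$ as the $j$th auxiliary variable and transmit $X_j$. The Markov structure assumed there turns \eqref{main} into
\begin{align*}
I(U_1,Z_1;W_1|W_2,Z)&<I(X_1;Y|X_2,W_2,Z),\\
I(U_2,Z_2;W_2|W_1,Z)&<I(X_2;Y|X_1,W_1,Z),\\
I(U_1,U_2,Z_1,Z_2;W_1,W_2|Z)&<I(X_1,X_2;Y|Z).
\end{align*}
These are the conditions of \cite[Theorem~1]{rsv}.

\subsection{Separation}
If $\alpha=0$ and the kernel ignores $W^k$, then $\Gamma_A=0$ and $C_A=I(X_A;Y|X_{A^c},Q)$. This is distributed source coding followed by a MAC code.

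\subsection{A closed-form lossless condition}
Fix a kernel and put $I_A=I(U^k;Y|X_{A^c},U_{A^c}^k,Z^k,Q)$. Conditioning further on $V^k$ lowers this quantity by at most $I(U^k;V^k|U_{A^c}^k,Z^k)$. Hence $\Psi_A(h)\ge I_A-k(H_A-h)$.

At $b=1$, use this kernel a fraction $s$ of the time. For the rest of the time use independent inputs that ignore the sources, and let $C_A'$ be their value of $C_A$. Evaluating the integral that defines $\Gamma_A$ shows that it suffices to have
\begin{equation}\label{closed}
H_A<(1-s)C_A'+sC_A+\frac{1-e^{-sk}}{k}\,I_A\qquad\text{for all }A.
\end{equation}

\section{Finite Sources over the Gaussian MAC}\label{s4}

Let $Y=X_1+X_2+N_0$ with $N_0$ standard Gaussian, powers $P_1,P_2>0$ and $b=1$. Let $(U_1,U_2,Z)$ be finite, let $S_j=U_j$, and require lossless transmission. Up to boundary points, separation succeeds exactly when
\begin{equation}\label{gsep}
H_A\le\tfrac12\log\Big(1+\sum_{j\in A}P_j\Big),\qquad A=\{1\},\{2\},\{1,2\}.
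\end{equation}
Say that the source has a \emph{gain at length $k$} if there are real functions $g_j=g_j(U_j^k)$ with
\begin{equation}\label{gain}
E[\Var(g_1+g_2|Z^k)]>E[g_1^2]+E[g_2^2].
\end{equation}
For each $k$ this is an eigenvalue test on a quadratic form.

\begin{theorem}\label{t4}
In the setting of this section:

(a) If there is no gain at any length, then \eqref{gsep} is necessary, so separation is optimal.

(b) Suppose there is a gain at some length. If $(P_1,P_2)$ meets the sum-rate inequality in \eqref{gsep} with equality and the other two strictly, then Theorem~\ref{t1} holds at strictly smaller powers.

(c) If the sources have no common part and no gain at length $1$, then the conditions of single-letter hybrid coding, and hence those of \cite{rsv}, imply the sum-rate inequality in \eqref{gsep}.
\end{theorem}
\emph{Proof}: See Appendix~\ref{aC}.\done

\subsection{Binary sources}
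Scale nonconstant binary sources to have mean zero and variance one. Put
\[
\hat U_j=E[U_j|Z],\qquad\lambda=E[U_1U_2],\qquad\hat\lambda=E[\hat U_1\hat U_2],\qquad q=\big(E[\hat U_1^2]E[\hat U_2^2]\big)^{1/2}.
\]
The left side of \eqref{gain} minus the right side is $2E[g_1g_2]-E[(E[g_1+g_2|Z^k])^2]$. Expand $g_j$ in the monomials $\prod_{t\in T}U_{jt}$. Different sets $T$ do not interact in this form, and the empty set contributes nothing positive. A set of size $i\ge1$ can make a positive contribution exactly when $|\lambda^i-\hat\lambda^i|>q^i$.

Note that $|\hat\lambda|\le q$. If $|\lambda|>q$, the last inequality holds for large $i$. If $|\lambda|\le q$, it requires $i$ odd and $\lambda\hat\lambda<0$, and then it already holds for $i=1$. So there is no gain at any length if and only if
\[
\max\{|\lambda|,\,|\lambda-\hat\lambda|\}\le q ,
\]
while there is no gain at length $1$ if and only if $|\lambda-\hat\lambda|\le q$.

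\subsection{Example}
Let the sources be uniform bits that differ with probability $p\in(0,1/2)$. Let $Z$ be an erasure with probability $a$, and equal to $(U_1,U_2)$ otherwise. Then $\lambda=1-2p$, $q=1-a$ and $\hat\lambda=\lambda q$. With equal powers and $a>0$, only the sum-rate inequality in \eqref{gsep} is binding.

Thus separation is optimal if and only if $a\le2p$, and Theorem~\ref{t1} improves on it for every $a>2p$. Single-letter hybrid coding gives no improvement unless $a>1/(2-2p)$. For $p=0.05$ the two thresholds are $0.1$ and about $0.526$.

\section{Conclusions}\label{s5}
Letting channel symbols read randomly placed source letters enlarges the conditions of \cite{rsv} and of hybrid coding, by an unbounded factor in bandwidth in one example. In the two-user finite lossless setting of Theorem~\ref{t2}, the new conditions detect every failure of separation and give a computable approximation of the optimal bandwidth. It remains open whether the logarithm in \eqref{approx} can be replaced by a constant, and whether a similar converse holds at positive distortion.

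\appendices
\section{Proof of Theorem \ref{t1}}\label{aA}

We use the following leftover hash bound. Suppose a law puts mass at least $1-\zeta$ on points of probability at most $\nu$. Apply a uniformly random map into $B$ bins. The expected total variation distance of the image from the uniform law is at most
\begin{equation}\label{hash}
\zeta+\tfrac12\sqrt{B\nu}.
\end{equation}
Indeed, the mass that those points send to any one bin has variance at most $\nu/B$.

Put $r_0=H(W_0|S_0)$ and $r_j=H(W_j|S_j,W_0)$. The first lemma is hybrid coding, proved by the method of \cite{yag}. In it $Z$ may be arbitrary.

\begin{lemma}\label{l1}
Let $W$ be finite and satisfy \eqref{fac}. Let $Y$ be the channel output when input $j$ is a function of $(S_j,W_0,W_j)$. Suppose that $H(W_A|W_{A^c},Y,Z)<\sum_{j\in A}r_j$ for all $A\in\cA$. Then, using shared and private randomness, encoder $j$ can generate $(W_0^n,W_j^n)$ so that the joint law of all the sequences is within $o(1)$ of the iid law in total variation. The decoder recovers $W^n$ with probability $1-o(1)$.
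\end{lemma}
\emph{Proof}: Start from the iid law. Randomly bin $W_0^n$, $(W_0^n,W_1^n)$ and $(W_0^n,W_2^n)$ into indices $B_0,B_1,B_2$, where $B_j$ has $\lceil e^{n(r_j-\delta)}\rceil$ values. The decoder seeks the unique $w^n$ with these indices such that
\[
-\log p(w_A^n|w_{A^c}^n,Y^n,Z^n)\le n\big(H(W_A|W_{A^c},Y,Z)+\delta\big)\quad\text{for all }A\in\cA.
\]
The true sequence qualifies with probability $1-o(1)$. Assign a wrong sequence to the class $\{0,1,2\}$ if $w_0^n$ is wrong, and otherwise to the set $A$ of its wrong components. Class $A$ has at most $e^{n(H(W_A|W_{A^c},Y,Z)+\delta)}$ members satisfying the display. Each has the right indices with probability at most $\prod_{j\in A}e^{-n(r_j-\delta)}$. So the error probability vanishes for small $\delta$.

By \eqref{hash}, the laws $p(b_0|s_0^n)$ and $p(b_j|s_j^n,w_0^n)$ are on average within $o(1)$ of uniform. (This is trivial when there is one bin.) Replace them by uniform laws, which changes the joint law by $o(1)$. The indices are now shared randomness. Both encoders draw the same $W_0^n$ from $p(w_0^n|s_0^n,b_0)$, and encoder $j$ draws $W_j^n$ from $p(w_j^n|s_j^n,w_0^n,b_j)$.\done

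\emph{Code construction.} Take a block of $\ell$ letters with $W^\ell$ iid. Send the first-stage inputs for the first $\lfloor\alpha\ell\rfloor$ letters, and call the outputs $\mathbf Y_0$. Then make $m=\lfloor\tau\ell\rfloor$ further channel uses. For use $i$, draw a tuple $T_i$ of $k$ independent uniform positions and a value $Q_i$, and apply the kernel to $(W_{T_i},Q_i)$. The collection $\Omega=(T_i,Q_i)_{i\le m}$ is known to all terminals.

Fix $A\in\cA$ and put
\[
O_i=\big(W_{A^c}^\ell,\ Z^\ell,\ \mathbf Y_0,\ (T_s,Q_s,X_{A^c,s},Y_s)_{s\le i}\big),\qquad e_i=\frac1\ell H(W^\ell|O_i).
\]
Then $e_0\to h_A$ as $\ell\to\infty$. All estimates below are uniform in $i\le m$.

\begin{lemma}\label{l2}
For each $\epsilon>0$ and all large $\ell$,
\[
\ell(e_i-e_{i+1})\ge\Psi_A(e_i-\epsilon)-\epsilon\qquad\text{for all }i<m.
\]
\end{lemma}
\emph{Proof}: \emph{Step 1: concentration.} Let $\xi=-\log p(W^\ell|O_i)$. We claim that $\Var\xi=O(\ell)$.

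The variable $\xi$ is a function of $\ell+i$ independent items. These are the letters, each with its first-stage output, and the second-stage uses, each with its positions and its own randomness. The Efron--Stein inequality \cite[Theorem~3.1]{blm} gives $\Var\xi\le\sum E(\xi-\xi^-)^2$. The sum is over items, and $\xi^-$ may be any function of the other items.

For a use, delete it from $O_i$ to obtain $O^-$, and put $\xi^-=-\log p(W^\ell|O^-)$. Let $F=F^-$ be its set of positions.

For a letter $t$, delete its own observations, and delete $(X_{A^c},Y)$ for every use that reads it. Put $\xi^-=-\log p((W_s)_{s\ne t}|O^-)$. Let $F$ consist of $t$ and the positions of those uses, and let $F^-=F\setminus\{t\}$.

Condition on all positions. In both cases the letters outside $F$ have the same law given $(W_F,O_i)$ as given $(W_{F^-},O^-)$. Hence
\[
\xi-\xi^-=-\log p(W_F|O_i)+\log p(W_{F^-}|O^-).
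\]
For a variable with $B$ values, $\Pr(-\log p>\log B+x)\le e^{-x}$, so $E[\log^2p]\le(2+\log B)^2$. The number of uses that read a given letter is binomial with mean at most $k\tau$. So $E|F|^2=O(1)$, and the claim follows.

\emph{Step 2: pinning.} Let $t_1,t_2,\dots$ be new independent uniform positions. The numbers
\[
a_s=H(W_{t_{s+1}}|O_i,t_1,\dots,t_{s+1},W_{t_1},\dots,W_{t_s})
\]
are nonincreasing and lie in $[0,\log|\cW|]$. So some $s\le k\sqrt\ell$ has $a_s-a_{s+k}=O(\ell^{-1/2})$. Let $O'$ consist of $O_i$ and the first $s$ of these positions with their letters.

Let $T$ be a new tuple of $k$ positions. The expected divergence of $p(w_T|O',T)$ from the product of its marginals is $\sum_{r=0}^{k-1}(a_s-a_{s+r})=o(1)$. Also $-\log p(W^\ell|O')$ differs from $\xi$ by at most $s\log|\cW|$ in $L^1$. Taking expectations given $O'$ and using Step~1, we obtain
\begin{equation}\label{conc}
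\frac1\ell H(W^\ell|O'=o)-e_i\to0\quad\text{in probability over }o .
\end{equation}

\emph{Step 3: construction of a test.} Let $\psi(\pi)$ be the value of $I(W^k;Y|X_{A^c},Q)$ when the kernel input has law $\pi$. This function is concave, continuous and at most $k\log|\cW|$. Since $X_{A^c}$ is generated from $W_{A^c}^\ell$, which is part of $O_i$,
\begin{equation}\label{step}
\ell(e_i-e_{i+1})=E\,\psi\big(p(w_T|O_i,T)\big)\ge E\,\psi\big(p(w_T|O',T)\big)\ge E[J(O')]-o(1).
\end{equation}
Here $J(o)$ is the average over $T$ of $\psi$ at the product of the marginals $p(w_t|o)$, $t\in T$. The last inequality uses Step~2 and Pinsker's inequality.

Let $\nu_o$ be the law of $(W_t,Z_t,t)$ given $O'=o$, with $t$ uniform. Then $J(o)$ is the information in \eqref{psi}, computed under $\nu_o$ with $t$ in the role of $V$. Under $\nu_o$ the position $t$ determines $(W_{A^c},Z)$, and $H(W|t)\ge H(W^\ell|O'=o)/\ell$.

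It remains to correct the $(W,Z)$-marginal $P_o$ of $\nu_o$. It is the conditional mean of the type of $(W^\ell,Z^\ell)$. So it converges in probability to the true law $P$, and its support lies in that of $P$. Fix $\zeta>0$. With probability $1-o(1)$ we can write $P=(1-\zeta)P_o+\zeta R$ for some law $R$.

Define a test as follows. With probability $1-\zeta$, draw from $\nu_o$ and report $V=t$. Otherwise draw from $R$ and report $V=(W,Z)$. This is an $A$-test. Its information in \eqref{psi} is at most $J(o)+k^2\zeta\log|\cW|$. By \eqref{conc}, it has $H(W|V)\ge(1-\zeta)(e_i-\zeta)$ with probability $1-o(1)$. For small $\zeta$ we conclude that $J(O')\ge\Psi_A(e_i-\epsilon)-\epsilon/2$ with probability $1-o(1)$. Now use \eqref{step}.\done

\emph{Integration.} We show that
\begin{equation}\label{em}
\limsup_{\ell\to\infty}e_m\le h_A-\Gamma_A .
\end{equation}
This is clear if $\Gamma_A=0$. Otherwise take $0<\gamma<\gamma'<\Gamma_A$. Then $c=\Psi_A(h_A-\gamma')$ is positive, and $\tau'=\int_{h_A-\gamma'}^{h_A}dh/\Psi_A(h)$ is less than $\tau$.

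Let $\epsilon<\gamma'-\gamma$ and suppose that $e_m>h_A-\gamma$. By Lemma~\ref{l2} and the monotonicity of $\Psi_A$, for large $\ell$,
\[
\int_{e_{i+1}-\epsilon}^{e_i-\epsilon}\frac{dh}{\Psi_A(h)}\ge\frac{e_i-e_{i+1}}{\Psi_A(e_i-\epsilon)}\ge\frac{1-\epsilon/c}{\ell}.
\]
Summing over $i<m$ gives $\tau'\ge(1-\epsilon/c)m/\ell$. This is false for small $\epsilon$ and large $\ell$, which proves \eqref{em}.

\emph{Outer code.} Treat a block as one letter. Adjoin $\Omega$ to $S_0,S_1,S_2$ and $Z$, and take $W_0^\ell$ and $(W_j^\ell,X_j^m)$ as the auxiliary variables. The hypothesis of Lemma~\ref{l1} reads
\[
\ell e_m+H(X_A^m|W^\ell,O_m)<\ell\sum_{j\in A}r_j+H(X_A^m|W^\ell,\Omega).
\]
Given $(W^\ell,\Omega)$, the second-stage uses are independent, and so are the two inputs of each use. A tuple $T_i$ repeats a position with probability $o(1)$. So the two entropies of $X_A^m$ differ by $m(C_A+o(1))$. By \eqref{em}, the hypothesis holds for large $\ell$ if
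\[
h_A-\sum_{j\in A}r_j<\tau C_A+\Gamma_A .
\]
Since $\sum_{j\in A}r_j=H(W_A|W_{A^c},S_1,S_2,Z)$, this is exactly \eqref{main}.

The decoder recovers the auxiliary sequences and applies $f_j$ letter by letter. By the law of large numbers and the integrable bounds in (1), the empirical distortions and costs per source letter converge in $L^1$ as the number of blocks grows. For large $\ell$ their limits are at most $D_j+\epsilon/2$ and $bP_j+\epsilon/2$. The expected sum of the four deviations from these limits tends to zero. So some fixed value of the shared and private randomness meets all four requirements. An incomplete last block contributes $o(1)$.\done

\section{Proof of Theorem \ref{t2}}\label{aB}

Here $W=U$, and $P$ is the law of $(U,Z)$. Fano's inequality gives $b^*\ge H(U|Z)/\log|\mathcal Y|>0$. The main step is to turn a good code of unknown length into a kernel of known length.

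\begin{lemma}\label{l3}
For each $\epsilon\in(0,1/2)$ there are a computable $k$, with $\log k=O(\epsilon^{-1}\log\epsilon^{-1})$, and a kernel on $k$ letters such that, for every $A$ and every $A$-test $V$,
\begin{equation}\label{lin}
I(X_A;Y|X_{A^c},V^k,Q)\ge H(U|V)/b^*-\epsilon .
\end{equation}
\end{lemma}

\subsection{Deduction of \eqref{approx} from Lemma \ref{l3}}
Theorem~\ref{t1} gives $b^*\le b_k$. Let $c$ be the least value of $I(X_A;Y|X_{A^c})$ under independent uniform inputs. It is positive by assumption. Apply Lemma~\ref{l3} with an accuracy $\epsilon'\le c\epsilon/2$. Write $C_A^1$ and $\Psi_A^1$ for the quantities belonging to that kernel. The left side of \eqref{lin} equals $I(U^k;Y|X_{A^c},V^k,Q)+C_A^1$. So
\[
\Psi_A^1(h)\ge(h-h_0)/b^*,\qquad h_0=b^*(\epsilon'+C_A^1).
\]

Put $t=\log(b_s/b^*)$ and $b=b^*(t+1+\epsilon)$. Time-share, in the proportions $t:1:\epsilon$, between this kernel, the inputs that attain $b_s$, and independent uniform inputs. The last two ignore the sources. Hence
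\[
\Psi_A=\frac{b^*t}{b}\,\Psi_A^1,\qquad bC_A\ge b^*tC_A^1+e^{-t}H_A+b^*c\epsilon .
\]
Integration gives $\Gamma_A\ge(H_A-h_0)(1-e^{-t})$; this is trivial if $h_0\ge H_A$ or $t=0$. Since $t\ge1-e^{-t}$,
\[
bC_A+\Gamma_A\ge H_A+b^*(c\epsilon-\epsilon')>H_A .
\]
Thus \eqref{lossless} holds, and $b_k\le b$.

\subsection{A resampling lemma}
The kernel will feed a long code with letters drawn from its own $k$ letters. Their joint type differs slightly from $P$, and neither encoder knows it. The next lemma lets each encoder correct its own marginal instead.

Let $\mu$ be the least positive value of $P$. Let $K$ be the connected component containing $(U_1,U_2)$ in the bipartite support graph of the sources. Both encoders know $K$. For an integer $L$ put
\[
\beta=\frac{\mu}{|\cU_1|+|\cU_2|},\qquad\eta_l=\epsilon\beta^l\quad(0\le l\le L),\qquad\delta=\frac{\eta_L\beta}{4}.
\]
Call a law $P'$ \emph{close} to $P$ if $|P'-P|\le\delta P$ pointwise. For such $P'$ define the law $R_l$ by
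\begin{equation}\label{mix}
P=(1-\eta_l)P'+\eta_lR_l .
\end{equation}
Then $|R_l-P|\le(\beta/4)P$. Each marginal of $R_l$ is determined by the corresponding marginal of $P'$.

\begin{lemma}\label{l4}
Let $P'$ be close to $P$, and let $l$ be uniform on $\{0,\dots,L-1\}$. Independently for $t=1,\dots,n$, mark position $t$ with probability $\eta_l$. Draw $(\tilde U_t,\tilde Z_t)$ from $R_l$ if $t$ is marked, and from $P'$ otherwise. Let $X_j\in\cX_j$ be any function of $\tilde U_j^n$.

Condition on $l$, the marks, the unmarked letters and $K^n$. Then the expected total variation distance between the law of $(X_1,X_2)$ and the product of its marginals is at most $\sqrt{|\cX|}/(2L)$.
\end{lemma}
\emph{Proof}: Put $\theta=1-3\beta/2$. We first show that, under $R_l$ conditioned on $K$, the maximal correlation of the sources is at most $\theta$.

Let $\phi_j(U_j)$ have mean zero and variance one. Two values of $\phi_1$ differ by at least $2$. The corresponding vertices are joined by a path with fewer than $|\cU_1|+|\cU_2|$ edges, each of probability at least $(1-\beta/4)\mu$. By Cauchy--Schwarz along this path, $E(\phi_1-\phi_2)^2\ge4(1-\beta/4)\beta\ge3\beta$. Hence $E[\phi_1\phi_2]\le\theta$.

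Let $f=1\{X_1=x_1\}$ and $g=1\{X_2=x_2\}$. Under the conditioning, these are functions of the independent marked letters. Write their orthogonal Hoeffding decompositions as $f=\sum_Ff_F$ and $g=\sum_Fg_F$, over sets $F$ of marked positions. The conditional expectation operator is a tensor product, and each factor has norm at most $\theta$ on functions of mean zero. So, as in \cite{wits},
\begin{equation}\label{cov}
|\Cov(f,g)|\le\sum_{F\ne\emptyset}\theta^{|F|}\|f_F\|\,\|g_F\|\le\sqrt{v_l(f)\,v_l(g)},\qquad v_l(f)=\sum_{F\ne\emptyset}\theta^{|F|}\|f_F\|^2 .
\end{equation}
The quantity $v_l(f)$ is the variance of the conditional mean of $f$ when each marked letter $\tilde U_{1t}$ is revealed independently with probability $\theta$.

Now couple all values of $l$. Give each position an independent level $\Lambda_t\in\{0,\dots,L+1\}$ with $\Pr(\Lambda_t>l)=\eta_l$. Draw its letter from $P'$ if $\Lambda_t\le L$, and from $R_L$ otherwise. By \eqref{mix}, the letter has law $R_l$ given $\Lambda_t>l$. So for each $l$ the positions with $\Lambda_t>l$ can serve as the marked ones.

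Let $\mathcal F_l$ be generated by $K^n$, the numbers $\min(\Lambda_t,l+1)$, and the letters $\tilde U_{1t}$ with $\Lambda_t\le l$. This is a filtration. In passing from $\mathcal F_l$ to $\mathcal F_{l+1}$, a marked letter of value $u_1$ is revealed with probability
\[
(1-\beta)\frac{P'(u_1)}{R_l(u_1)}\ge(1-\beta)\frac{1-\beta/4}{1+\beta/4}\ge\theta .
\]
Randomly hiding some revealed letters makes this probability exactly $\theta$ for every value. Therefore
\[
E[v_l(f)]\le E\big(E[f|\mathcal F_{l+1}]-E[f|\mathcal F_l]\big)^2 .
\]
Martingale increments are orthogonal, so $\sum_{l<L}E[v_l(f)]\le\Var f\le\Pr(X_1=x_1)$. The same holds for $g$. By \eqref{cov} and Cauchy--Schwarz, the average over $l$ of $E|\Cov(f,g)|$ is at most $\sqrt{\Pr(X_1=x_1)\Pr(X_2=x_2)}/L$. Sum over $(x_1,x_2)$ and divide by two.\done

\subsection{Proof of Lemma \ref{l3}}
It suffices to prove \eqref{lin} with $O(\epsilon)$ in place of $\epsilon$, with a constant computable from the source and the channel.

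\emph{Step 1: a good code.} Take a code with $n$ letters and $m\le(b^*+\epsilon)n$ channel uses such that $H(U^n|Y^m,Z^n)\le n\epsilon$. It exists by Fano's inequality. Let $x_{ji}(\cdot)$ be the $i$th input of user $j$. Let $B$ be any variable that is independent of $Y^m$ given $(U^n,Z^n)$. Since the channel is memoryless,
\begin{equation}\label{code}
\sum_{i=1}^mI(X_{A,i};Y_i|U_{A^c}^n,Z^n,B)\ge I(U^n;Y^m|U_{A^c}^n,Z^n,B)\ge H(U^n|U_{A^c}^n,Z^n,B)-n\epsilon .
\end{equation}

\emph{Step 2: the parameters.} Choose $J$ with $|\cX|\log(J+1)/J\le\epsilon$.

The value of $I(X_A;Y|X_{A^c})$ is a continuous function of the input law, with an explicit concave modulus of continuity of order $x\log(1/x)$ in total variation. Choose $L$ so that this modulus is at most $\epsilon$ at $\sqrt{|\cX|}/(2L)$.

Finally choose $k$ so that
\begin{equation}\label{kk}
2|\cU||\cZ|e^{-2k\delta^2\mu^2}\le\epsilon,\qquad|\cU|^{J+1}|\cZ|\,\frac{\log(k+1)}{k}\le\epsilon .
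\end{equation}
None of these choices depends on the code. Each of $J$, $L$ and $\log k$ can be taken to be $O(\epsilon^{-1}\log\epsilon^{-1})$.

\emph{Step 3: the kernel.} The variable $Q$ consists of:
\begin{itemize}
\item a uniform channel index $i\le m$;
\item a level $l$ and marks on $\{1,\dots,n\}$, as in Lemma~\ref{l4};
\item independent uniform indices $\sigma_1,\dots,\sigma_n\in\{1,\dots,k\}$;
\item independent uniform numbers $\omega_1,\dots,\omega_n\in[0,1]$.
\end{itemize}

Encoder $j$ computes the type of $U_j^k$. If it is not close to the $j$th marginal of $P$, the encoder sends a fixed symbol. Otherwise it finds the $j$th marginal of $R_l$ from \eqref{mix} and builds a sequence $\tilde U_j^n$.

At an unmarked position $t$ it sets $\tilde U_{jt}=U_{j,\sigma_t}$. At a marked position it uses $\omega_t$ to draw $K_t$ from the $K$-marginal of $R_l$, which is the same for both encoders. It then draws $\tilde U_{jt}$ privately from $R_l(u_j|K_t)$. It sends $X_j=x_{ji}(\tilde U_j^n)$.

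The numbers $\omega_t$ are compared with only finitely many thresholds, so $Q$ can be taken finite.

\emph{Step 4: replacing $(V^k,Q)$ by replicas.} Fix $A$ and an $A$-test $V$, and write $X=(X_1,X_2)$. Given $V^k$, draw $J$ further independent copies of $U^k$ from its conditional law. Let $M_s\in\cU^J$ list their $s$th letters. Pass each copy through the kernel with the same $Q$ and new private randomness. Call the resulting input pairs $\mathbf X=(X^{(1)},\dots,X^{(J)})$.

Given $(V^k,Q)$, the pairs $X,X^{(1)},\dots,X^{(J)}$ are iid. So successive pairs give nonincreasing amounts of new information about $(V^k,Q)$, and the type of $\mathbf X$ is a sufficient statistic. Thus
\[
I(X;V^k,Q|\mathbf X)\le\frac1JI(\mathbf X;V^k,Q)\le\frac{|\cX|\log(J+1)}{J}\le\epsilon .
\]
It follows that
\begin{equation}\label{rep}
I(X_A;Y|X_{A^c},\mathbf X)-I(X_A;Y|X_{A^c},V^k,Q)=I(Y;V^k,Q|X_{A^c},\mathbf X)\le\epsilon .
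\end{equation}

Let $\Pi$ be the joint type of $(U^k,Z^k,M^k)$. Let $B$ consist of $l$, the marks, $\omega^n$, and the values $(M_{\sigma_t},Z_{\sigma_t})$ at the unmarked positions $t$. It does not contain the indices $\sigma_t$. The replicas $\mathbf X$ are functions of $(\Pi,B,i)$ and their own private randomness. Conditioning on variables that are independent of $Y$ given $X$ can only lower $I(X_A;Y|X_{A^c})$. Hence
\begin{equation}\label{cond}
I(X_A;Y|X_{A^c},\mathbf X)\ge I(X_A;Y|X_{A^c},\Pi,B,i).
\end{equation}

\emph{Step 5: comparison with the code.} Condition on $\Pi=\pi$, and suppose that its $(U,Z)$-marginal $P'$ is close to $P$. By Hoeffding's inequality and \eqref{kk}, this fails with probability at most $\epsilon$. The triples $(U_{\sigma_t},Z_{\sigma_t},M_{\sigma_t})$, $t\le n$, are now iid with law $\pi$.

Consider a second experiment. At each marked position, $(\tilde U_t,\tilde Z_t)$ is drawn \emph{jointly} from $R_l(\cdot|K_t)$. At each unmarked position it equals $(U_{\sigma_t},Z_{\sigma_t})$. Given $i$, $B$ and the unmarked letters, the law of $X$ under our kernel is exactly the product of its two marginals in the second experiment. By Lemma~\ref{l4}, convexity of total variation and the choice of $L$, the values of $I(X_A;Y|X_{A^c},B,i)$ in the two experiments differ by at most $\epsilon$.

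In the second experiment, $(\tilde U^n,\tilde Z^n)$ is iid with law exactly $P$, by \eqref{mix}. So \eqref{code} applies to it. Given $l$ the positions are independent, and $M$ determines $U_{A^c}$. Counting only the unmarked positions gives
\[
H(\tilde U^n|\tilde U_{A^c}^n,\tilde Z^n,B)\ge n(1-\epsilon)H_\pi(U|M,Z).
\]
Condition further on $(\tilde U_{A^c}^n,\tilde Z^n)$ and use \eqref{code}. For our kernel this yields
\begin{equation}\label{cmp}
I(X_A;Y|X_{A^c},B,i,\Pi=\pi)\ge\frac{(1-\epsilon)H_\pi(U|M,Z)-\epsilon}{b^*+\epsilon}-\epsilon .
\end{equation}

\emph{Step 6: averaging over types.} At most $e^{kH_\pi(U|M,Z)}$ sequences $u^k$ have joint type $\pi$ with a given $(M^k,Z^k)$. Also $H(\Pi)\le k\epsilon$ by \eqref{kk}. Finally, $U$ and $(M,Z)$ are independent given $V$. Hence
\[
E[H_\Pi(U|M,Z)]\ge\frac{H(U^k|M^k,Z^k)-H(\Pi)}{k}\ge H(U|V)-\epsilon .
\]
The types that are not close contribute at most $\epsilon\log|\cU|$ to this expectation. Together with \eqref{rep}, \eqref{cond} and \eqref{cmp}, this gives \eqref{lin} with error $O(\epsilon)$. The constant depends only on $|\cU|$ and the lower bound on $b^*$.\done

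\subsection{The bound on $b_s/b^*$}
Let $\kappa_j$ be the largest capacity of user $j$ when the other input is held fixed, and assume $\kappa_1\ge\kappa_2$. Let $\kappa$ be the capacity when the users cooperate. Fano's inequality gives $b^*\ge H_{\{2\}}/\kappa_2$ and $b^*\ge H(U|Z)/\kappa$. Time division at the Slepian--Wolf rates $(H(U_1|Z),H_{\{2\}})$ therefore gives $b_s\le b^*(1+\kappa/\kappa_1)$.

Write $\mathsf h^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. We use the inequalities \cite[Lemma~5]{bm}
\[
\mathsf h^2(p,p')\le D(p\|p')\le\Big(2+\log\max_y\frac{p(y)}{p'(y)}\Big)\,\mathsf h^2(p,p').
\]
Let $p_x$ be the output law for the input pair $x$. Suppose $x$ and $x'$ differ in one coordinate. Using them with equal probability gives information at least $\mathsf h^2(p_x,p_{x'})/4$, by the first inequality and the triangle inequality. So $\mathsf h^2(p_x,p_{x'})\le4\kappa_1$. For arbitrary $x,x'$ the triangle inequality then gives $\mathsf h^2(p_x,p_{x'})\le16\kappa_1$.

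Let $\bar p$ be the uniform mixture of the laws $p_x$. By convexity $\mathsf h^2(p_x,\bar p)\le16\kappa_1$, and $p_x\le|\cX|\bar p$. Hence
\[
\kappa\le\max_xD(p_x\|\bar p)\le16\kappa_1(2+\log|\cX|).
\]
This gives $b_s/b^*\le33+16\log|\cX|$.\done

\section{Proof of Theorem \ref{t4}}\label{aC}

(a) Consider a code of length $n$. The inputs $X_{1i}$ and $X_{2i}$ are functions of $U_1^n$ and $U_2^n$, so $E[\Var(X_{1i}+X_{2i}|Z^n)]\le E[X_{1i}^2]+E[X_{2i}^2]$. Fano's inequality, the Gaussian maximum entropy bound and concavity give
\[
nH(U|Z)-o(n)\le\sum_iI(X_{1i},X_{2i};Y_i|Z^n)\le\tfrac n2\log(1+P_1+P_2)+o(n).
\]
The other two inequalities follow in the same way on conditioning also on $U_2^n$ or on $U_1^n$.

(b) Let $\Delta>0$ be the difference between the two sides of \eqref{gain}, and put $\sigma^2=1+P_1+P_2$. Take
\[
X_j=t\,g_j(U_j^k)+\big(P_j-t^2E[g_j^2]\big)^{1/2}N_j ,
\]
with $N_1,N_2$ independent standard Gaussians. For a bounded variable $G$ and independent Gaussian noise $N'$, we have $I(G;tG+N')=t^2\Var G/(2\Var N')+o(t^2)$. So, as $t\to0$,
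\[
C_{\{1,2\}}+I_{\{1,2\}}=\tfrac12\log\sigma^2+\frac{t^2\Delta}{2\sigma^2}+o(t^2).
\]
Fix $t$ so that this exceeds $\frac12\log\sigma^2=H(U|Z)$.

In \eqref{closed}, use independent Gaussian inputs for the remaining time. For $A=\{1,2\}$ the right side equals $H(U|Z)$ at $s=0$ and has positive derivative there. The other two inequalities are strict at $s=0$. So all three are strict for small $s>0$.

The terms of \eqref{closed} are continuous under mean-square convergence of the inputs. We may therefore replace the Gaussian input variables by finite quantizations and lower both powers slightly.

(c) Fix a value of $W_0$ and put $g_j=E[X_j^0|U_j,W_0]$. Given $(U,Z,W_0)$, the differences $X_j^0-g_j$ are independent and have mean zero. The absence of a gain at length $1$ then gives $E[\Var(X_1^0+X_2^0|W_0,Z)]\le P_1+P_2$. Now apply \eqref{old} and the Gaussian maximum entropy bound.\done

\begin{thebibliography}{99}
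\bibitem{rsv} R. Rajesh, V. Sharma and V. K. Varshneya, ``Joint source-channel coding on a multiple access channel with side information,'' arXiv:0904.4006, 2009.
\bibitem{ces} T. M. Cover, A. El Gamal and M. Salehi, ``Multiple access channels with arbitrarily correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 26, 1980.
\bibitem{dueck} G. Dueck, ``A note on the multiple access channel with correlated sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{mlk} P. Minero, S. H. Lim and Y.-H. Kim, ``Hybrid coding: An interface for joint source-channel coding and network communication,'' arXiv:1306.0530, 2013.
\bibitem{ggy} B. G\"uler, D. G\"und\"uz and A. Yener, ``Lossy coding of correlated sources over a multiple access channel: Necessary conditions and separation results,'' arXiv:1612.05225, 2016.
\bibitem{ylc} L. Yu, H. Li and C. W. Chen, ``Distortion bounds for transmitting correlated sources with common part over MAC,'' arXiv:1607.01345, 2016.
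\bibitem{pad1} A. Padakandla, ``Communicating correlated sources over MAC and interference channels I: Separation-based schemes,'' arXiv:1601.07091, 2016.
\bibitem{pad2} A. Padakandla, ``Communicating correlated sources over MAC and interference channels II: Joint source-channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{hsp} M. Heidari, F. Shirani and S. S. Pradhan, ``New sufficient conditions for multiple-access channel with correlated sources,'' arXiv:1603.05274, 2016.
\bibitem{ku} W. Kang and S. Ulukus, ``A new data processing inequality and its applications in distributed source and channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{lt} A. Lapidoth and S. Tinguely, ``Sending a bivariate Gaussian over a Gaussian MAC,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{lw} A. Lapidoth and M. Wigger, ``A necessary condition for the transmissibility of correlated sources over a MAC,'' in \emph{Proc. ISIT}, 2016.
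\bibitem{gegp} D. G\"und\"uz, E. Erkip, A. Goldsmith and H. V. Poor, ``Source and channel coding for correlated sources over multiuser channels,'' arXiv:0807.2666, 2008.
\bibitem{luby} M. Luby, ``LT codes,'' in \emph{Proc. FOCS}, 2002.
\bibitem{zg} W. Zhong and J. Garcia-Frias, ``LDGM codes for channel coding and joint source-channel coding of correlated sources,'' \emph{EURASIP J. Appl. Signal Process.}, 2005.
\bibitem{wolsey} L. A. Wolsey, ``An analysis of the greedy algorithm for the submodular set covering problem,'' \emph{Combinatorica}, vol. 2, 1982.
\bibitem{yag} M. H. Yassaee, M. R. Aref and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{mont} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.
\bibitem{rt} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
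\bibitem{gks} B. Ghazi, P. Kamath and M. Sudan, ``Decidability of non-interactive simulation of joint distributions,'' in \emph{Proc. FOCS}, 2016.
\bibitem{dmn} A. De, E. Mossel and J. Neeman, ``Non interactive simulation of correlated distributions is decidable,'' in \emph{Proc. SODA}, 2018.
\bibitem{gkr} B. Ghazi, P. Kamath and P. Raghavendra, ``Dimension reduction for polynomials over Gaussian space and applications,'' in \emph{Proc. CCC}, 2018.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{wits} H. S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol. 28, 1975.
\bibitem{bm} L. Birg\'e and P. Massart, ``Minimum contrast estimators on sieves: Exponential bounds and rates of convergence,'' \emph{Bernoulli}, vol. 4, 1998.
\end{thebibliography}

\end{document}
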